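\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\BPS}{\texttt{BPS}}
\newcommand{\Sout}{S_{\mathtt{BPS}}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Bicriteria Guarantee\\ for Budgeted Skill Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing skill documents for a language-model agent can be posed as maximizing a monotone submodular benefit minus a linear token penalty under a token budget. Chen, Chen, Wang, Li, and Huang showed that their algorithm, Best Prefix Selection (\BPS{}), is a bicriteria $(1-1/e,1)$ approximation for this problem. Their proof takes seven lemmas and relies on a two-branch bounding function, differential inequalities, and the log-sum inequality. We prove the same theorem for the same algorithm in three short steps, with no auxiliary lemmas. Of the three longest items of the comparator, we delete the least useful and take the other two as the seed. One greedy inequality then covers every step of the chain that matters, and the penalty cancels at the last of these steps. The only facts needed about the exponential are $1-x\le e^{-x}$ and $e<3$.
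\end{abstract}

\section{Introduction}
\label{sec:introduction}

A large language model (LLM) agent gains abilities by reading skill documents, and each document it reads takes up part of a limited context window. Chen et al.~\cite{chen2026} model the choice of documents as
\begin{equation}\label{eq:problem}
  \max_{S:\ \ell(S)\le B} F(S):=G(S)-\kappa\ell(S),
\end{equation}
where $G$ is a monotone submodular benefit, $\ell(S)$ is the total length of $S$, $\kappa$ is a price per token, and $B$ is the budget. Their algorithm \BPS{} runs density greedy from every seed of at most two items and returns the best set seen along the way. Their main theorem says that this set has value at least $(1-1/e)G(T)-\kappa\ell(T)$ for every feasible comparator $T$.

The algorithm is simple, but its analysis in~\cite{chen2026} is long. Most of the work goes into a single item, the longest item of $T$ outside the seed. That item may stop fitting before the greedy chain is as long as $T$. The analysis nevertheless keeps track of what it contributes, and so has to follow two exponential rates and locate the point where one takes over from the other.

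For the problem without a penalty, Feldman, Nutov, and Shoham~\cite{feldman2023} observed that a seed of two items is valuable enough to pay for losing one item altogether. We show that this idea also works with a penalty, once the lost item is fixed in advance and the output is compared directly with what remains of $T$. The contributions are the following.
\begin{itemize}
\item \textbf{Short Proof.} We prove the guarantee of~\cite{chen2026} at full strength (Theorem~\ref{thm:main}), for arbitrary positive real lengths and arbitrary tie-breaking. Appendix~\ref{app:proof} contains the entire argument and invokes no outside result.
\item \textbf{Concave Penalties.} With one step reworded, the proof covers every nondecreasing concave function of the total length (Appendix~\ref{app:limits}). This includes the saturating concave case of the nonlinear penalties left open in~\cite{chen2026}.
\end{itemize}

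\section{Related Work}
\label{sec:related}

\textbf{Submodular maximization under a knapsack constraint.}
The exponential decay of the benefit gap under density greedy is classical~\cite{wolsey1982,khuller1999,sviridenko2004}, and it gives the ratio $1-1/e$ with seeds of three items. Kulik, Schwartz, and Shachnai~\cite{kulik2021} and Feldman, Nutov, and Shoham~\cite{feldman2023} independently reduced the seed to two items. The former use the bounding functions that were later adopted in~\cite{chen2026}. The latter remove one item from both the value and the length of the optimum and charge it to the seed, and we take this accounting from them. Setting aside a longest item also appears in~\cite{yaroslavtsev2020,kulik2021}, and making room by deleting a part of small marginal value is a standard device~\cite{kulik2013}. Jiang et al.~\cite{jiang2026} recently reached $1-1/e$ with quadratically many queries, using a different algorithm and no penalty.

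\textbf{Regularized objectives.}
Harshaw et al.~\cite{harshaw2019} obtain a $(1-1/e,1)$ guarantee under a cardinality constraint. Under a knapsack constraint, Zhang et al.~\cite{zhang2026} obtain $(1/2,1)$ for modular penalties that need not be proportional to length. Vombatkere and Terzi~\cite{vombatkere2026} keep all prefixes of seeded greedy chains in order to approximate a Pareto frontier. The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{chen2026}. Our last step compares two consecutive prefixes, and that idea is theirs; they call it budget-aligned interpolation.

\section{Model and Optimization Problem}
\label{sec:model}

There are $L$ items, indexed by $[L]$, with lengths $\ell_i>0$. Write $\ell(S)=\sum_{i\in S}\ell_i$. For a budget $B\ge0$, the feasible sets form the family $\gF_B=\{S\subseteq[L]:\ell(S)\le B\}$. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$, and we put $G(i\mid S)=G(S+i)-G(S)$. An item $i\notin S$ \emph{fits} at $S$ if $\ell(S)+\ell_i\le B$, and its \emph{density} at $S$ is $G(i\mid S)/\ell_i$.

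The benefit $G:2^{[L]}\to\mathbb R$ satisfies $G(\varnothing)=0$ and is nondecreasing. It is also submodular: $G(i\mid S)\ge G(i\mid S')$ whenever $S\subseteq S'$ and $i\notin S'$. The objective is $F=G-\kappa\ell$ with $\kappa\ge0$, as in~\eqref{eq:problem}. In~\cite{chen2026}, $G$, $F$, and $\kappa$ are fitted quantities, written $\widehat G_E(q,\cdot)$, $\widehat F_E(q,\cdot)$, and $\widehat\kappa_E$.

\section{Best Prefix Selection and Its Guarantee}
\label{sec:guarantee}

Algorithm~\ref{alg:bps} restates \BPS{}. The sets recorded for one seed form its \emph{chain} and are called \emph{prefixes}. Ties may be broken in any way. We omit the initial removal of items longer than $B$, since such items never enter a chain.

\begin{algorithm}[ht]
\caption{Best Prefix Selection (\BPS{}) of Chen et al.~\cite{chen2026}}
\label{alg:bps}
\begin{algorithmic}[1]
\STATE $\cP\leftarrow\varnothing$
\FOR{every seed $J\in\gF_B$ with $|J|\le2$}
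  \STATE $S\leftarrow J$; record $S$ in $\cP$
  \WHILE{at least one item fits at $S$}
    \STATE let $a$ have the largest density at $S$ among the items that fit
    \STATE $S\leftarrow S+a$; record $S$ in $\cP$
  \ENDWHILE
\ENDFOR
\RETURN a maximizer $\Sout$ of $F$ over $\cP$
\end{algorithmic}
\end{algorithm}

The following is Theorem~1 of~\cite{chen2026}. Our proof is in Appendix~\ref{app:proof}.

\begin{theorem}[Bicriteria guarantee]\label{thm:main}
Suppose that $G$ is nondecreasing and submodular with $G(\varnothing)=0$, that all lengths are positive, and that $\kappa\ge0$. Then $\Sout\in\gF_B$, and
\begin{equation}\label{eq:guarantee}
  F(\Sout)\ \ge\ \Bigl(1-\frac1e\Bigr)G(T)-\kappa\ell(T)
  \qquad\text{for every }T\in\gF_B.
\end{equation}
\end{theorem}

\textbf{Tightness.}
With $\kappa=0$ and unit lengths, problem~\eqref{eq:problem} includes maximum coverage. A larger constant than $1-1/e$ in polynomial time would therefore imply $\mathrm P=\mathrm{NP}$~\cite{feige1998}.

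\textbf{Comparison to prior work.}
The proof in~\cite{chen2026} splits the unseeded part of $T$ into two blocks, orders them by density, and builds a piecewise-exponential function from them. An integrating factor shows that a continuous greedy trajectory dominates this function. The function is then estimated in three cases, one of them by the log-sum inequality. We compare with the single set $U=T-v$, for a suitable item $v$, so there is only one rate and none of these ingredients arises. The three-case estimate is replaced by $e<3$.

The proof in~\cite[Lemmas 4--6]{feldman2023} treats only $\kappa=0$. It discards the first optimal item that stops fitting, and splits into two cases according to whether there is one. Its stopping point is set by $B$, so it does not bound the penalty in terms of $\ell(T)$. We choose $v$ together with the seed, before the chain runs, and stop at length $\ell(U)$. This controls the penalty and removes the case split.

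A further saving comes from working with the regret $\Delta=F(U)-F(\Sout)$, which may be assumed positive. This one assumption keeps the benefit gap positive, forces the chain to pass length $\ell(U)$, and disposes of the case $|T|=3$. The last two points need separate arguments in~\cite{chen2026}.

\section{Conclusion}
\label{sec:conclusion}

The guarantee of \BPS{} follows from the classical greedy inequality once the right item has been deleted from the comparator. The seed pays for that item, and the choice of the best prefix cancels the penalty. Appendix~\ref{app:limits} examines which other penalties allow this cancellation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\textbf{Proof sketch.}
We delete one long item from $T$ to obtain a set $U$, and let the seed pay for it. Until the chain is longer than $U$, every missing item of $U$ fits, so the benefit gap to $U$ decays exponentially. At the step that passes length $\ell(U)$, the penalty cancels. The full argument follows.

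\subsection{Seed construction and reduced comparator}
\label{app:seed}

Every recorded set is feasible, so $\Sout\in\gF_B$. Fix $T\in\gF_B$. If $|T|\le2$, then $T$ is a seed, and $F(\Sout)\ge F(T)$ gives~\eqref{eq:guarantee}.

Otherwise take three longest items of $T$, breaking ties arbitrarily. Among these three, let $v$ minimize the loss $\delta:=G(T)-G(T-v)\ge0$, and let $J=\{b,b'\}$ consist of the other two. Then $J$ is a seed, and by submodularity
\[
  G(J)=G(b\mid\varnothing)+G(b'\mid\{b\})
  \ \ge\ G(b\mid T-b)+G(b'\mid T-b')\ \ge\ 2\delta .
\]
Put $U:=T-v$, and define the \emph{gap} and the \emph{regret} by
\[
  g(S):=G(U)-G(S),\qquad \Delta:=F(U)-F(\Sout).
\]
Thus $0\le g(J)\le G(T)-3\delta$. It suffices to prove
\begin{equation}\label{eq:goal}
  \Delta\le g(J)/e,
\end{equation}
because then
\[
  F(\Sout)=G(T)-\delta-\kappa\ell(U)-\Delta
  \ \ge\ \Bigl(1-\frac1e\Bigr)G(T)-\kappa\ell(T)+\Bigl(\frac3e-1\Bigr)\delta ,
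\]
and $e<3$. In proving~\eqref{eq:goal} we may assume $\Delta>0$.

\subsection{Gap contraction}
\label{app:gap}

Let $r:=\ell(U\setminus J)$. Call a prefix $S$ in the chain of $J$ \emph{short} if $\ell(S)\le\ell(U)$. The seed $J$ is short. Every short prefix $S$ satisfies
\[
  g(S)\ \ge\ F(U)-F(S)\ \ge\ \Delta\ >\ 0 ,
\]
so $U\setminus S$ is a nonempty subset of $U\setminus J$, and in particular $r>0$. Each $i\in U\setminus S$ lies outside the three longest items, so it fits at $S$:
\[
  \ell(S)+\ell_i\le\ell(U)+\ell_v=\ell(T)\le B .
\]
Hence the chain continues from $S$ with an item $a$ whose density $\rho\ge0$ is at least that of every such $i$. By monotonicity and submodularity,
\[
  g(S)\ \le\ G(S\cup U)-G(S)\ \le \sum_{i\in U\setminus S}G(i\mid S)\ \le\ \rho r .
\]
Since $g(S)>0$, it follows that
\begin{equation}\label{eq:step}
  g(S)-\rho x\ \le\ (1-x/r)\,g(S)\ \le\ e^{-x/r}g(S)
  \qquad\text{for all }x\ge0 .
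\end{equation}
For $x=\ell_a$ this reads $g(S+a)\le e^{-\ell_a/r}g(S)$.

\subsection{Penalty cancellation}
\label{app:cancel}

Now let $S$ be the last short prefix, with next item $a$ and density $\rho$ as above, and put $t:=\ell(U)-\ell(S)$. Then $0\le t<\ell_a$. The earlier steps of the chain start at short prefixes and add total length $r-t$, so applying~\eqref{eq:step} to each of them gives $g(S)\le e^{-(r-t)/r}g(J)$.

The number $F(S)+(\rho-\kappa)t$ lies between $F(S)$ and $F(S+a)=F(S)+(\rho-\kappa)\ell_a$. Both sets are recorded, so this number is at most $F(\Sout)$. Using $F(U)-F(S)=g(S)-\kappa t$ and then~\eqref{eq:step} with $x=t$, we obtain
\begin{equation}\label{eq:final}
  \Delta\ \le\ F(U)-F(S)-(\rho-\kappa)t
  \ =\ g(S)-\rho t
  \ \le\ e^{-t/r}g(S)
  \ \le\ g(J)/e .
\end{equation}
This is~\eqref{eq:goal}, and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\section{Extensions and Limitations}
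\label{app:limits}

\subsection{Concave context penalties}

Chen et al.~\cite{chen2026} ask which nonlinear penalties still admit a guarantee. Concave ones do, with the same chains.

\begin{proposition}[Concave penalties]\label{prop:concave}
Let $c:[0,B]\to\mathbb R$ be nondecreasing and concave, and run Algorithm~\ref{alg:bps} with $F(S)=G(S)-c(\ell(S))$. Then $F(\Sout)\ge(1-1/e)G(T)-c(\ell(T))$ for every $T\in\gF_B$.
\end{proposition}

\begin{proof}
Appendices~\ref{app:seed} and~\ref{app:gap} use only that the penalty is nondecreasing in length. In Appendix~\ref{app:cancel}, the function $x\mapsto G(S)+\rho x-c(\ell(S)+x)$ is convex on $[0,\ell_a]$, with endpoint values $F(S)$ and $F(S+a)$. Its value at $t$, namely $G(S)+\rho t-c(\ell(U))$, is therefore at most $F(\Sout)$. Subtracting from $F(U)$ gives $\Delta\le g(S)-\rho t$, and the rest of~\eqref{eq:final} is unchanged.
\end{proof}

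\subsection{Convex context penalties}

For convex penalties, \BPS{} can miss the bound. Let $G$ be additive on five items: four have length $1$ and benefit $1$, and the fifth, $z$, has length $5$ and benefit $10$. Take $B=9$ and $c(x)=10\max\{x-4,0\}$. The item $z$ has the largest density and fits whenever it is missing, so every prefix without $z$ is a seed and has value at most $2$. A set made of $z$ and $j$ unit items has value $-9j\le0$. Hence $F(\Sout)=2$, while the set $T$ of the four unit items has $(1-1/e)G(T)-c(\ell(T))=4(1-1/e)>2$. The same guarantee for convex penalties would thus require a different pool of candidates.

\end{document}
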